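# A passive dendritic tree with incommensurate lengths and $n$ input locations needs between $2n-2$ and $3n-3$ convolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse Green's function formalism simulates a neuron with $n$ input locations using $3n-2$ convolutions if the locations are well chosen, and up to $n^2$ otherwise. We study the smallest number that any exact linear, time-invariant reformulation can achieve, for passive trees of cylinders with a common time constant and sealed ends. For every placement we construct a stable scheme with $2n+b-1\le 3n-3$ convolutions, where $b$ counts the branch points without input in the subtree spanned by the inputs. For rationally independent electrotonic lengths we prove that at least $2n-2$ are needed. For such lengths we find the exact minimum for every well chosen placement: it is $2n-2$ if all nodes carry an input, and $2n-1$ otherwise. For the other placements we show that it is $2n+b-1$ under a local condition on the morphology, and that $3n-3$ is attained. The lower bound applies even to a uniform cable, whose kernels depend on only $n$ independent functions.

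## 1 Introduction

Between its synapses, a dendrite can often be treated as a linear cable. A compartmental simulation discretizes this cable in space (Hines, 1984). Alternatively, one can eliminate it and keep only the Green's function (GF) between the $n$ input locations (Koch, 1998; Wybo et al., 2013). The expensive operations are then the convolutions, each of which has its own history to store and update.

Wybo et al. (2015) reduced their number with the sparse Green's function (SGF) formalism,

$$V_i=f_i*I_i+\sum_{j\ne i}h_{ij}*V_j .$$

They proved that $h_{ij}=0$ unless $i$ and $j$ are nearest neighbors, meaning that no input location lies between them. This leaves $n+\sum_{\mathcal N}|\mathcal N|(|\mathcal N|-1)$ convolutions, where $\mathcal N$ runs over the maximal sets of nearest neighbors. The count is smallest, $3n-2$, when every $\mathcal N$ has two elements. We call such placements *well chosen*.

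This minimum is taken within one formalism. Other formalisms could introduce auxiliary variables, convolve linear combinations of signals, or reuse the output of a convolution. The classical $\pi$-equivalent of a reciprocal two-port already suggests $2n-1$ for well chosen placements. If $b$ branch points must first be added as input locations, it suggests $2(n+b)-1$.

The usual way to bound such counts from below is to count parameters. This works for products with structured matrices of indeterminates (Ye and Lim, 2018) and for families of electrical networks (Hughes et al., 2018). The corresponding count for trees with hidden nodes is known from Gaussian latent tree models (Drton et al., 2017). A cable, however, has too few parameters. The kernels of a uniform cable with $n$ inputs, two of them at its ends, are rational in $n$ functions of the frequency. Parameter counting therefore gives only $n$, and for equally spaced inputs $n$ convolutions do suffice.

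In this work we show that $2n+b-1$ convolutions suffice, in a stable system, for every placement on a passive tree of cylinders. For rationally independent lengths we prove the lower bound $2n-2$, and we determine the exact minimum for all well chosen placements and for a large class of the others (Theorem 1). The lower bound adapts the substitution method of algebraic complexity (Pan, 1966; Bürgisser et al., 1997). A scheme with too few convolutions would allow the frequency to be changed, and the lengths adjusted, while some voltage pattern with a zero entry keeps the same input currents. The main new step is to show that a conservation law of the cable forbids this.

### The system of equations

Let $T$ be a finite tree with edge set $E$. Each edge is a cylinder with electrotonic length $\ell_e>0$ and characteristic conductance $w_e>0$. The membrane time constant is $1$ throughout and the ends are sealed. The set $\mathcal P$ of input locations has $n\ge2$ elements, all of which count as nodes. We merge two cylinders with equal $w_e$ if they meet at a node of degree two outside $\mathcal P$.

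Let $s$ be the Laplace variable, $\gamma=\sqrt{1+s}$ and $\theta_e=\gamma\ell_e$. Write $J_{e,u}$ for the current entering the edge $e=uu'$ at $u$. Solving the cable equation on each edge gives

$$J_{e,u}=\gamma w_e\frac{V_u\cosh\theta_e-V_{u'}}{\sinh\theta_e},\qquad \sum_{e\ni u}J_{e,u}=I_u, \tag{1}$$

with $I_u=0$ for $u\notin\mathcal P$. Adding and subtracting the currents at the two ends yields

$$\begin{aligned}J_{e,u}+J_{e,u'}&=\gamma w_e\tanh(\theta_e/2)\,(V_u+V_{u'}),\\ J_{e,u}-J_{e,u'}&=\gamma w_e\coth(\theta_e/2)\,(V_u-V_{u'}).\end{aligned} \tag{2}$$

The product of these equations is a conservation law in which the length does not appear:

$$J_{e,u}^2-J_{e,u'}^2=\gamma^2w_e^2\,(V_u^2-V_{u'}^2). \tag{3}$$

We write $g_{uu'}=g_{u'u}$ for the GF, $G=(g_{ij})_{i,j\in\mathcal P}$ and $Y=G^{-1}$. The attenuations $a_{ij}=g_{ij}/g_{jj}$ are transitive: $a_{ij}=a_{il}a_{lj}$ whenever $l$ lies on the path from $i$ to $j$ (Koch, 1998; Wybo et al., 2015, Lemma 1).

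## 2 Methods

### The minimal number of convolutions

**Definition 1.** A *scheme with $k$ convolutions* is a system

$$\mathbf y=K*(A\mathbf y+B\mathbf I),\qquad \mathbf V=C\mathbf y+D\mathbf I,$$

where $A,B,C,D$ are constant real matrices and $K=\operatorname{diag}(\kappa_1,\dots,\kappa_k)$. The $\kappa_j$ are real causal kernels, possibly distributions, which we identify with their Laplace transforms. The scheme is *exact* if

$$\Phi(\kappa):=D+C(1-KA)^{-1}KB$$

is defined and equals $G(s)$ for all large real $s$. We denote the least $k$ of an exact scheme by $M^*$.

The GF and SGF formalisms are both schemes. Feedback is allowed, the constant matrices may be dense, and everything may be tailored to the given neuron.

Let $\mathcal A=\mathbb R\delta+L^1(0,\infty)$ be the Banach algebra of kernels under convolution. A scheme is *stable* if the entries of $K$ and $(1-KA)^{-1}$ lie in $\mathcal A$. Bounded inputs and bounded errors in the convolutions then have bounded effects.

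**Definition 2.** The *skeleton* is the smallest subtree containing $\mathcal P$. A *hidden branch point* is a node outside $\mathcal P$ with degree at least three in the skeleton, and $b$ is the number of these. The inputs and hidden branch points cut the skeleton into $n+b-1$ paths, called *links*.

Every leaf of the skeleton is an input, so $b\le n-2$.

**Definition 3.** The *pieces* are the subtrees obtained by cutting $T$ at all inputs. The *boundary* $\partial\mathcal C$ of a piece $\mathcal C$ is the set of inputs in it.

The boundaries with at least two elements are the sets of nearest neighbors. Thus a placement is well chosen exactly when $b=0$. Since $T$ is a tree, $\sum_{\mathcal C}(|\partial\mathcal C|-1)=n-1$.

**Definition 4.** An input $i$ is *flexible* if it lies in a piece $\mathcal C$ for which one of the following holds:

- (a) $|\partial\mathcal C|=1$;
- (b) $|\partial\mathcal C|=2$ and $\mathcal C$ has at least three edges;
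- (c) $|\partial\mathcal C|\ge3$ and the node adjacent to $i$ in $\mathcal C$ is not a hidden branch point.

For example, an input inside a terminal branch, with no other input beyond it, is flexible. So is an input whose link to a hidden branch point contains a change of $w_e$ or carries a side branch.

We call the lengths *incommensurate* if the $\ell_e$, $e\in E$, are linearly independent over $\mathbb Q$. This holds for almost all lengths.

**Theorem 1.**

*i) For any lengths and any placement there is a stable exact scheme with $2n+b-1$ convolutions and $O(n)$ additions and multiplications by constants.*

*If the lengths are incommensurate, then for any values of the $w_e$:*

*ii) $M^*\ge 2n-2$ for every placement.*

*iii) If $b=0$, then $M^*=2n-2$ when every node of $T$ is an input, and $M^*=2n-1$ otherwise.*

*iv) If $b>0$ and every input in a set of three or more nearest neighbors is flexible, then $M^*=2n+b-1$.*

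### A stable scheme for every placement

Consider the tree whose vertices are the inputs and hidden branch points and whose edges are the links. Root it at an input $r$. For a vertex $c$ with parent $p$ put $a_c=a_{cp}$ and $\rho_c=g_{cc}-g_{cp}^2/g_{pp}$. At the root put $a_r=0$ and $\rho_r=g_{rr}$. Let $S_c=\sum_i a_{ic}I_i$, summed over the inputs at or below $c$. Then

$$S_p=I_p+\sum_{c\text{ child of }p}a_cS_c,\qquad V_c=a_cV_p+\rho_cS_c. \tag{4}$$

Both equations follow from transitivity. For the second, $g_{ci}-a_cg_{pi}$ equals $\rho_ca_{ic}$ if $i$ is at or below $c$, and vanishes otherwise.

System (4) uses each attenuation twice. We first rescale it so that $b$ attenuations equal $1$. We then let one convolution serve both uses of each remaining attenuation, in the spirit of the one-multiplier lattice filters of Gray and Markel (1973).

Assign an input $m(c)$ to each vertex, working up from the leaves. For an input, $m(c)=c$. For a hidden branch point $p$, choose a *principal child* $c^*$ minimizing the electrotonic distance from $p$ to $m(c^*)$, and set $m(p)=m(c^*)$. With $h_c=a_{m(c),c}$, substitute

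$$V_c\to h_cV_c,\qquad S_c\to S_c/h_c,\qquad a_c\to \frac{h_ca_c}{h_p}=\frac{a_{m(c),p}}{a_{m(p),p}},\qquad \rho_c\to h_c^2\rho_c. \tag{5}$$

This preserves (4) and the voltages at the inputs. Every principal child now has $a_c=1$.

**Lemma 1.** *After the substitution (5), all $a_c$ and $\rho_c$ belong to $\mathcal A$.*

*Proof.* See appendix A. ∎

*Proof of Theorem 1 i).* Fix a small real $\lambda\ne0$. Working up from the leaves, define

$$\begin{gathered}\mu_p=\begin{cases}1&p\in\mathcal P,\\ \mu_{c^*}\tau_{c^*}&p\notin\mathcal P,\end{cases}\qquad \alpha_c=\frac{\mu_c\tau_ca_c}{\mu_p},\\ \sigma_p=\sum_c\tau_c\sigma_ca_c^2+\lambda\mu_p^2{\sum_c}'\alpha_c,\qquad \tau_p=\frac1{1+\rho_p\sigma_p},\qquad \zeta_p=\mu_p^2\tau_p\rho_p .\end{gathered}$$

The sums run over the children of $p$, and the prime omits the principal child if there is one. By induction, $\sigma_p=O(\lambda)$ and $\mu_p,\tau_p=1+O(\lambda)$ in the norm of $\mathcal A$. For small $\lambda$ all these kernels therefore lie in $\mathcal A$, and $\mu_p,\tau_p$ are invertible. Principal children have $\alpha_c=1$.

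Make the invertible change of variables

$$\hat V_c=\mu_cV_c,\qquad \hat S_c=(S_c+\sigma_cV_c)/\mu_c .$$

The second equation of (4) is equivalent to $\hat V_c=\alpha_c\hat V_p+\zeta_c\hat S_c$, with $\alpha_r=0$. It implies

$$\mu_p\alpha_c\hat S_c=a_cS_c+\tau_c\sigma_ca_c^2V_p .$$

Summing over the children and using the definition of $\sigma_p$, we find that (4) is equivalent to

$$\begin{aligned}
&\hat S_p=I_p+\sum_c y_c, && \hat V_r=\zeta_r*\hat S_r,\\
&y_c=\hat S_c, && \hat V_c=\hat V_p+\zeta_c*\hat S_c &&(c\text{ principal}),\\
&y_c=\alpha_c*(\hat S_c+\lambda\hat V_p), && \hat V_c=y_c/\lambda+(\zeta_c-\alpha_c/\lambda)*\hat S_c &&(\text{other }c\ne r).
\end{aligned} \tag{6}$$

There is one convolution for each of the $n+b$ vertices and one for each of the $n-1$ non-principal children. All other signals are obtained from these and from $\mathbf I$ by $O(n)$ instantaneous operations. At the inputs, $\hat V_i=V_i$.

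The equivalence holds at every $s$ with $\operatorname{Re}s\ge0$, including $s=\infty$. The triangular system (4) has only the zero solution when $\mathbf I=0$, so $\det(1-KA)$ vanishes at none of these points. By the Paley–Wiener theorem, an element of $\mathcal A$ with this property is invertible (Gripenberg et al., 1990, chapter 2). Hence (6) is stable. ∎

In special cases fewer convolutions suffice. The next lemma uses the wave variables of Fettweis (1986). We do not claim stability for the scheme it gives.

**Lemma 2.** *Suppose $Y=R^{\mathsf T}\operatorname{diag}(\eta_1,\dots,\eta_k)R$, where $R$ is constant and real, and each $\eta_j$ is a nonzero nonnegative combination of functions $\gamma\tanh(\theta_e/2)$ and $\gamma\coth(\theta_e/2)$. Then $M^*\le k$.*

*Proof.* Take $\kappa_j=(1-\eta_j)/(1+\eta_j)$. These are bounded analytic functions on $\operatorname{Re}s>0$, because $\operatorname{Re}\eta_j>0$ there, so they define causal kernels. Since $Y$ is invertible, so is $R^{\mathsf T}R$. Set

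$$\mathbf y=K*(2R\mathbf V-\mathbf y),\qquad \mathbf V=(R^{\mathsf T}R)^{-1}(R^{\mathsf T}\mathbf y+\mathbf I).$$

The first equation is equivalent to $y_j=(1-\eta_j)(R\mathbf V)_j$. The second then becomes $Y\mathbf V=\mathbf I$. ∎

If every node is an input, (2) gives such a representation with two terms per edge. In that case $M^*\le2n-2$.

### The lower bound

We now regard $\gamma$ and $z_e=e^{\theta_e}$ as independent complex variables in (1). Then $G$ and $Y$ are rational functions of $p=(\gamma,z)$, and $Y/\gamma$ depends only on $z$.

Let $\Omega$ be the Zariski open set on which $\gamma\ne0$, $z_e\notin\{0,\pm1\}$, and (1) is uniquely solvable both for prescribed currents and for prescribed voltages at the inputs. It contains all real points with $\gamma>0$ and $\theta_e>0$. Indeed, by (2), the power dissipated at such a point is the positive definite form

$$\sum_{e=uu'}\frac{\gamma w_e}2\Big[\tanh\frac{\theta_e}2\,(V_u+V_{u'})^2+\coth\frac{\theta_e}2\,(V_u-V_{u'})^2\Big]. \tag{7}$$

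For incommensurate lengths, the *physical points* $z_e=e^{\gamma\ell_e}$ with large real $\gamma$ are Zariski dense in $\Omega$. On these points a nonzero polynomial becomes a sum of exponentials in $\gamma$ with distinct rates and polynomial coefficients, and the fastest term dominates.

**Lemma 3. Freezing kernels.** *Suppose the lengths are incommensurate and an exact scheme has $k$ convolutions. Let $F\subseteq E$, and suppose the Jacobian of $Y$ with respect to $(z_e)_{e\in F}$ has generic rank at least $d$. Then for all $p_0$ in a nonempty Zariski open subset of $\Omega$ there is a subspace $W\subseteq\mathbb C^n$ with*

$$\dim W\ge n+d-k \tag{8}$$

*and the following property. For each coordinate $\xi$ in the list $\gamma,(z_e)_{e\notin F}$, there is an irreducible algebraic curve through $p_0$ on which $\xi$ varies, the rest of the list is constant, and $Y\mathbf v$ is constant for every $\mathbf v\in W$.*

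*Proof.* Consider the variety of pairs $(p,\kappa)\in\Omega\times\mathbb C^k$ with $\det(1-KA)\ne0$ and $\Phi(\kappa)=G(p)$. Its projection to $\Omega$ contains the physical points, so it is dominant. A closed point of the generic fiber gives an irreducible subvariety $Z$ whose projection is dominant and generically finite.

The entries of $G$ have transcendence degree at least $d$ over $\mathbb L=\mathbb C(\gamma,(z_e)_{e\notin F})$. On $Z$ they are rational functions of $\kappa$. After renumbering, $\kappa_1,\dots,\kappa_d$ are therefore algebraically independent over $\mathbb L$. Complete

$$\gamma,\quad (z_e)_{e\notin F},\quad \kappa_1,\dots,\kappa_d$$

to a transcendence basis of $\mathbb C(Z)$. This basis is a system of local coordinates on a dense open subset of $Z$, whose projection contains a Zariski open subset of $\Omega$. Let $(p_0,\kappa^0)$ be a point of the former subset. Fixing every member of the basis except $\xi$ defines a curve through this point. We take its irreducible component through the point and project it to $\Omega$.

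Along each of these curves the first $d$ diagonal entries of $K-K^0$ vanish. The resolvent identity gives

$$\Phi(\kappa)-\Phi(\kappa^0)=C(1-KA)^{-1}(K-K^0)(1-AK^0)^{-1}B. \tag{9}$$

Let $W'$ be the common kernel of the last $k-d$ rows of $(1-AK^0)^{-1}B$. Then $G\mathbf I$ is constant along the curves for every $\mathbf I\in W'$. Take $W=G(p_0)W'$. ∎

To choose $F$, we declare some pieces *free* and let $Q$ be the union of their boundaries. We use one of two choices.

- **Choice I.** No piece is free, so $Q=\emptyset$.
- **Choice II.** All pieces are free except the paths of one or two edges between two inputs. We use this choice only if some input is flexible and all inputs in sets of three or more nearest neighbors are flexible. Then $Q$ is the nonempty set of flexible inputs.

In each piece $\mathcal C$ that is not free, choose $|\partial\mathcal C|-1$ *long* edges whose removal leaves exactly one input in each component. Its other edges are *short*. These names refer to the base point chosen below, not to the actual lengths. Let $F$ consist of the long edges and all edges of the free pieces.

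**Lemma 4.** *In Lemma 3 one may take $d=n-1$ for choice I, and $d=n-1+b+|Q|$ for choice II.*

*Proof.* See appendix B. ∎

It remains to bound $\dim W$ from above. Number the long edges $e_1,\dots,e_L$. For large $\nu$, let $\mathcal B_\nu\subset\Omega$ be the real box defined by $\gamma\in(1,2)$ and

$$\theta_{e_l}\in(\nu^{-l},2\nu^{-l}),\qquad \theta_e\in(0,\nu^{-L-1})\ \text{ for short edges},\qquad \theta_e\in(1,2)\ \text{ in free pieces}.$$

Each box is Zariski dense, so it contains a point to which Lemma 3 applies.

**Lemma 5. Rigidity.** *The following holds for all sufficiently large $\nu$. Let $\mathcal X$ be an irreducible algebraic curve through $p_0\in\mathcal B_\nu$ on which $\gamma$ varies and the $z_e$ of the short edges are constant. Let $\mathbf v\in\mathbb C^n$ vanish on $Q$ and have at least one zero entry. If $Y\mathbf v$ is constant on $\mathcal X$, then $\mathbf v=0$.*

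The idea is to raise $\gamma$ until the right side of (3) matters on exactly one edge. The rest of the tree holds the currents at both ends of that edge nearly constant, which (3) does not permit.

*Proof.* Suppose there are counterexamples for a sequence $\nu\to\infty$. Normalize $\max_i|v_i|=1$ and pass to a subsequence along which $\mathbf v$ converges. All asymptotic notation refers to this sequence.

Let $\mathbf I=Y\mathbf v$ be the constant current vector. The quadratic form of $Y(p_0)$ is the minimum of (7) over the voltages at nodes outside $\mathcal P$. Take trial voltages that are constant across short edges and zero at the interior nodes of free pieces. This gives $\|Y(p_0)\|=O(\nu^L)$, and hence $\|\mathbf I\|=O(\nu^L)$.

*Step 1: the voltages are nearly constant.* Solve (1) with voltages $\mathbf v$ at the inputs. All $V_u$ and $J_{e,u}$ are meromorphic functions on the compact Riemann surface of $\mathcal X$. They vanish in the free pieces, because $\mathbf v$ vanishes on $Q$. The function $\gamma$ is a branched covering of the sphere. So the real segment from $\gamma(p_0)$ to $\max(2,\nu^L)$ lifts to a continuous path starting over $p_0$.

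Consider a point of the path that lies over $\Omega$, as all but finitely many do. Let $\|V\|\ge1$ and $\|J\|$ be the largest moduli of the voltages and currents there. By (3),

$$|J_{e,u}|\le|J_{e,u'}|+\sqrt2\,\gamma w_e\|V\|.$$

Together with the current balance in (1), induction from the leaves gives

$$\|J\|=O(\|\mathbf I\|+\gamma\|V\|)=O(\nu^L\|V\|).$$

On a short edge, (1) therefore gives $|V_u-V_{u'}|=O(\|V\|/\nu)$. Every node outside the free pieces is joined to an input by short edges. Hence $\|V\|\le1+O(\|V\|/\nu)$, and $\|V\|=O(1)$.

It follows that the voltages and currents have no poles on the path and are continuous along it. Moreover $V_u=\bar V_u+o(1)$ uniformly, with constants $\bar V_u$ determined by the limit of $\mathbf v$.

*Step 2: choice of scale.* For $e=uu'$, with a fixed orientation, put $\beta_e=w_e^2(\bar V_u^2-\bar V_{u'}^2)$. Some $\bar V_u$ is zero and another has modulus one, so some $\beta_e$ is nonzero. This can only happen on a long edge. Let $e^*=e_q$ be the edge of smallest index with $\beta_e\ne0$.

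Stop the path at $\gamma=\nu^q$, and put $t=\gamma/\nu^q$ and $j_{e,u}=J_{e,u}/\nu^q$. Then $t$ runs from $o(1)$ to $1$. On every edge, (3) becomes

$$j_{e,u}^2-j_{e,u'}^2=\beta_et^2+o(1), \tag{10}$$

uniformly along the path. If $\beta_{e_l}\ne0$, then (1) shows that at the start both rescaled currents of $e_l$ have modulus of exact order $\nu^{l-q}$. They are bounded for $e^*$ and tend to infinity for the other such edges.

*Step 3: propagation.* Call an edge end $(e,u)$ *steady* if $j_{e,u}$ differs from its starting value by $o(1)$, uniformly along the path. We claim that if one end $(e,u)$ of an edge $e\ne e^*$ is steady, then so is the other.

The left side of (10) is, up to sign, the product of $j_{e,u}+j_{e,u'}$ and $j_{e,u}-j_{e,u'}$. If $\beta_e=0$, this product is $o(1)$. If $\beta_e\ne0$, the product is bounded, while the larger factor has modulus at least $|j_{e,u}|$, which tends to infinity uniformly. In both cases the smaller factor is uniformly $o(1)$.

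Thus $j_{e,u'}$ stays in the union of two discs of radius $o(1)$, centered at plus and minus the starting value of $j_{e,u}$. A connected subset of this union has diameter $o(1)$. This proves the claim.

At any node the currents have a constant sum. So if all but one of the edge ends at a node are steady, the last one is steady too. This includes the single end at a leaf. Working inward from the leaves, we conclude that both ends of $e^*$ are steady.

The rescaled currents of $e^*$ are also bounded, so the left side of (10) changes by $o(1)$ on this edge. The right side changes by $\beta_{e^*}+o(1)$, a contradiction. ∎

*Proof of Theorem 1 ii)–iv).* The upper bounds were proved above. Consider an exact scheme with $k$ convolutions. Take $\nu$ large and apply Lemma 3 at a point of $\mathcal B_\nu$.

With choice I, Lemma 5 shows that no nonzero vector of $W$ has a zero entry. Hence $\dim W\le1$, and (8) gives $k\ge2n-2$. This proves ii) and the first case of iii).

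With choice II, Lemma 5 shows that restriction to $Q$ is injective on $W$. Hence

$$k\ge n+(n-1+b+|Q|)-|Q|=2n+b-1 .$$

This proves iv). It also proves iii) whenever some input is flexible.

In the remaining case of iii), every piece is a path of one or two edges between two inputs, and some piece $\mathcal C$ has two edges. We use choice I and show that $W=0$, so that (8) gives $k\ge2n-1$.

Let $\mathbf v\in W$, and let $e$ and $e'$ be the long and the short edge of $\mathcal C$. Move a little from $p_0$ along the curve of Lemma 3 with $\xi=z_{e'}$. Then $\gamma$, $\mathbf v$, $Y\mathbf v$ and the parameters of the other short edges stay constant.

Suppose the current at one end of a piece other than $\mathcal C$ is constant. Apply (3) to its long edge, eliminating the middle node, if there is one, by (1) on the short edge. This gives a quadratic equation for the current at the other end. Its coefficients are constant along the curve, and its leading coefficient is $\pm1+O(\nu^{-1})$. By continuity that current is constant too. Working inward from the leaves, the currents at both ends of $\mathcal C$ are constant.

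Let $U$ and $J$ be the voltage and axial current at the middle node of $\mathcal C$. By (3), both $J^2-\gamma^2w_e^2U^2$ and $J^2-\gamma^2w_{e'}^2U^2$ are constant. Since $w_e\ne w_{e'}$, so are $U$ and $J$. All voltages and currents of $e'$ are thus constant while $\theta_{e'}$ varies. By (2), both of its end voltages vanish. One of these is an entry of $\mathbf v$, so $\mathbf v=0$ by Lemma 5, applied to the curve with $\xi=\gamma$. ∎

**Corollary 1. Worst case.** *The maximum of $M^*$ over all trees and all placements of $n\ge2$ inputs is $3n-3$.*

*Proof.* The upper bound follows from $b\le n-2$. For $n\ge3$, take a tree with $n$ leaves whose other nodes have degree three. Place one input inside each terminal edge, and choose incommensurate lengths. Then $b=n-2$ and all inputs are flexible, so iv) applies. For $n=2$, apply iii) to two interior points of a cable. ∎

In these examples the bound also applies to accurate approximations.

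**Corollary 2. Approximate schemes.** *Suppose the lengths are incommensurate and all inputs are flexible. For every band $\omega_1<\omega<\omega_2$ there is an $\varepsilon>0$ such that every scheme defined on the band, with fewer than $2n+b-1$ convolutions, satisfies $\sup_{\omega_1<\omega<\omega_2}\|\Phi(\kappa(i\omega))-G(i\omega)\|\ge\varepsilon$.*

*Proof.* We may assume that the schemes have $k=2n+b-2$ convolutions. By Lemma 4 with $Q=\mathcal P$, some $k+1$ entries of $G$ are algebraically independent on $\Omega$.

By Cramer's rule, the corresponding entries of $\Phi$ have the common denominator $\det(1-KA)$. This denominator and the numerators have degree at most one in each $\kappa_j$. Monomials of degree at most $N$ in these entries therefore span a space of dimension at most $(N+1)^k$. Fix $N$ with $\binom{N+k+1}{k+1}>(N+1)^k$. Then the entries of every scheme satisfy a polynomial relation of degree at most $N$, whose coefficient vector can be taken of norm one.

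If a sequence of schemes converged to $G$ on the band, a limit of these relations would hold for $G$ there. By analytic continuation it would hold at the physical points, and by density on $\Omega$. This contradicts independence. ∎

## 3 Validation

We check the results on examples that can be worked out by hand.

For $n=2$, with root $r$ and child $c$, scheme (6) reads, in the Laplace domain,

$$y=a_c(I_c+\lambda V_r),\qquad V_r=\frac{g_{rr}}{1+\lambda a_cg_{rr}}(I_r+y),\qquad V_c=\frac y\lambda+\Big(\rho_c-\frac{a_c}\lambda\Big)I_c .$$

Eliminating $y$ gives $V_r=g_{rr}I_r+g_{rc}I_c$ and $V_c=a_cV_r+\rho_cI_c$, as required. Three convolutions replace the four of the SGF formalism.

Next we show that the lower bounds need a hypothesis on the lengths. Suppose every node is an input and all edges have the same length, so that $\theta_e=\theta$. Let $\Delta$ and $H$ be the degree and adjacency matrices with weights $w_e$. As usual for equilateral networks (von Below, 1985),

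$$Y=\gamma\,(\Delta\cosh\theta-H)/\sinh\theta .$$

Since $\Delta$ is positive definite and $-\Delta\preceq H\preceq\Delta$, there is a constant $n\times n$ matrix $R$ with $\Delta=R^{\mathsf T}R$ and $H=R^{\mathsf T}\operatorname{diag}(c_j)R$, where $|c_j|\le1$. Lemma 2 applies with

$$\eta_j=\tfrac{1+c_j}2\,\gamma\tanh\tfrac\theta2+\tfrac{1-c_j}2\,\gamma\coth\tfrac\theta2$$

and gives $M^*\le n$. Conversely, $G(s)-G(s')$ is positive definite for $0<s<s'$, and by (9) its rank is at most $k$. Hence $M^*=n$.

A uniform cable with equally spaced inputs, including both ends, thus needs exactly $n$ convolutions. An arbitrarily small displacement of the interior inputs can raise this to $2n-2$.

### Computational cost

The table compares the numbers of convolutions. The last three rows assume incommensurate lengths.

| Configuration | SGF | SGF with inputs added at hidden branch points | $M^*$ |
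|---|---|---|---|
| All nodes are inputs, equal lengths | $3n-2$ | $3n-2$ | $n$ |
| All nodes are inputs | $3n-2$ | $3n-2$ | $2n-2$ |
| Any other well chosen placement | $3n-2$ | $3n-2$ | $2n-1$ |
| Trees of Corollary 1 | $n^2$ | $6n-8$ | $3n-3$ |

## 4 Summarizing remarks

For passive trees of cylinders with incommensurate lengths and well chosen inputs, the SGF count $3n-2$ can be lowered by $n-1$, or by $n$ when all nodes are inputs. No exact scheme lowers it further. For arbitrary lengths and placements, a stable scheme with at most $3n-3$ convolutions exists, and this worst-case bound is sharp. The worst placement therefore needs fewer convolutions than the SGF formalism uses for the best one.

## 5 Discussion

For incommensurate lengths, one case remains open. If a set of three or more nearest neighbors contains an input that is not flexible, Theorem 1 gives only $2n-2\le M^*\le2n+b-1$. The smallest example is a star of three cylinders with inputs at the tips. The gap is at most one more than the number of branch points of the morphology, whatever the value of $n$.

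The lower bounds use the membrane only through the Zariski density of the physical points. They therefore also hold for a quasi-active membrane that is the same throughout the tree, since $\gamma(s)$ then still takes all large real values. A lumped soma at an input location changes $M^*$ by at most one, because its admittance can be added or removed by one feedback convolution.

Our results count convolutions, and we have not measured running times. These also depend on the number of exponentials used for each kernel. Scheme (6) remains stable under sufficiently small $L^1$ errors in its kernels, because the invertible elements of $\mathcal A$ form an open set. A small $\lambda$ amplifies such errors, however, so its choice will matter in an implementation.

## A Proof of Lemma 1

For $s\notin(-\infty,-1]$, the cable equation on any subtree, with or without a clamped node, is uniquely solvable and its solution is analytic in $s$. This is because the problem is self-adjoint with spectrum in $(-\infty,-1]$.

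For an edge $e=uu'$, let $\gamma\eta$ be the input admittance of the subtree beyond $u'$, with $\eta=0$ at a leaf. By (1), the attenuation across $e$ and the admittance seen from $u$ into $e$ are

$$a_{u'u}=\frac1{\cosh\theta_e+(\eta/w_e)\sinh\theta_e},\qquad \gamma w_e\frac{\eta+w_e\tanh\theta_e}{w_e+\eta\tanh\theta_e}.$$

Since $\eta$ is finite, $a_{u'u}$ has no zeros off $(-\infty,-1]$.

In the sector $\Sigma=\{|\arg(s+\frac12)|\le3\pi/4\}$ we have $\operatorname{Re}\gamma\ge|\gamma|\cos(3\pi/8)$. Induction from the leaves shows that the admittance above is $\gamma w_e(1+O(e^{-\delta|\gamma|}))$ as $s\to\infty$ in $\Sigma$, for some $\delta>0$. Using transitivity, for any nodes $u,u'$ at electrotonic distance $\ell$ we obtain

$$g_{uu}=O(|\gamma|^{-1}),\qquad a_{u'u}=e^{-\gamma\ell}\big(c_{u'u}+O(e^{-\delta|\gamma|})\big),\quad c_{u'u}>0 .$$

By construction, $m(p)$ is no farther from $p$ than $m(c)$ is. Every kernel in (5) is therefore analytic near $\Sigma$ and equals a real constant plus $O(|s|^{-1/2})$ there. Subtract the constant and move the Bromwich contour to $\partial\Sigma$. The resulting inverse transform is $O(t^{-1/2}e^{-t/2})$, so it is integrable. ∎

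## B Proof of Lemma 4

The matrix $Y/\gamma$ is a sum of matrices $Y_{\mathcal C}$, each supported on $\partial\mathcal C\times\partial\mathcal C$ and depending only on the edges of $\mathcal C$. The generic rank of a Jacobian is at least its rank at any regular point, and we may choose that point separately in each piece.

The first equation of (1), taken at both ends of $e$, is equivalent to

$$\begin{pmatrix}V_{u'}\\-J_{e,u'}/\gamma\end{pmatrix}=e^{\theta_eX_e}\begin{pmatrix}V_u\\J_{e,u}/\gamma\end{pmatrix},\qquad X_e=-\begin{pmatrix}0&1/w_e\\w_e&0\end{pmatrix}.$$

This form remains valid at $\theta_e=0$, where the edge is contracted. For real $\theta_e\ge0$, the problem with prescribed input voltages is uniquely solvable as long as no two inputs are identified. Thus $Y_{\mathcal C}$ is regular at such points. A shunt of admittance $\gamma x$ has transfer matrix $e^{xX_0}$, where $X_0=-\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$.

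Let $b_{\mathcal C}$ be the number of hidden branch points in $\mathcal C$, and let $\mathsf E_{ii}$ be the diagonal matrix unit at $i$. For each piece we examine the image of the differential of $Y_{\mathcal C}$.

**1. Pieces that are not free.** Contract the short edges. The long edges then join distinct pairs of inputs and give the entries $-w_e/\sinh\theta_e$. The off-diagonal part of the image has dimension $|\partial\mathcal C|-1$.

**2. Free pieces with $\partial\mathcal C=\{i\}$.** Contract all edges but one. Then $Y_{\mathcal C}=w_e\tanh\theta_e\,\mathsf E_{ii}$, so the image contains $\mathsf E_{ii}$.

**3. Free pieces with $|\partial\mathcal C|=2$.** If the piece is a path, keep three consecutive edges. Otherwise keep the first edge of a side branch and the two skeleton edges at its base. Contract the rest. The transfer matrix is

$$e^{\theta_2X_2}e^{xX}e^{\theta_1X_1}.$$

In the first case $X$ and $x$ belong to the middle edge. In the second, $X=X_0$ and $x=w_e\tanh\theta_e$ for the side edge. In both cases $X$ is proportional to neither $X_1$ nor $X_2$.

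Up to common invertible factors, the three derivatives are $X_2$, $X$ and $e^{xX}X_1e^{-xX}$. The first two span the matrices with zero diagonal. The third has a nonzero diagonal for small $x>0$, since $[X,X_1]$ is diagonal and nonzero. So the differential onto $SL_2$ has rank three. The three entries of $Y_{\mathcal C}$ are local coordinates on $SL_2$ where the upper right entry is nonzero, as it is here. The image therefore consists of all symmetric $2\times2$ matrices.

**4. Free pieces with $|\partial\mathcal C|\ge3$.** Keep one edge in each link and contract all others. In a link that ends at an input, keep the edge at the hidden branch point.

Put $\theta_e=\epsilon w_er_e$ on the kept edges, with $r_e>0$. As $\epsilon\to0$, the matrix $\epsilon Y_{\mathcal C}$ and its derivatives in the $r_e$ converge to those of the response matrix of a tree of resistors $r_e$. That matrix has zero row sums, so its off-diagonal entries determine the effective resistances between leaves. These are the path sums of the $r_e$. As the resistor tree has no node of degree two, each $r_e$ is a linear combination of such sums. The off-diagonal part thus has a smooth left inverse. For small $\epsilon>0$, the off-diagonal part of the image therefore has dimension $|\partial\mathcal C|+b_{\mathcal C}-1$, the number of kept edges, or more.

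Now let $i$ satisfy condition (c) of Definition 4 in this piece. Let $e$ be the kept edge of its link, and $u$ the end of $e$ nearer to $i$. Then $u\ne i$, but the contraction identifies $u$ with $i$. If $u$ carries a side branch, the derivative with respect to its first edge is a nonzero multiple of $\mathsf E_{ii}$. Otherwise the other edge $e'$ at $u$ has $w_{e'}\ne w_e$, and

$$w_{e'}X_{e'}-w_eX_e=(w_{e'}^2-w_e^2)X_0 .$$

So the variation $(\delta\theta_{e'},\delta\theta_e)=(w_{e'},-w_e)$ acts as a pure shunt at $i$. In either case the image contains $\mathsf E_{ii}$.

Two inputs lie together in at most one piece, so the off-diagonal dimensions add. Their sum is $n-1$ for choice I and at least $n-1+b$ for choice II. For choice II the image also contains $\mathsf E_{ii}$ for every flexible input, which adds $|Q|$ to the rank. ∎
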